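# FeatureRepair: A Meta-Algorithm that Turns Robustness to Missing Features into Robustness to Corrupted Features

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of models that use different features is robust to *missing* features, because we can consult a model whose inputs are all present. Corrupted features are harder, because nothing tells us which model to trust. We determine how much harder. Consider an ensemble on $n$ features whose members are all correct on clean data. Suppose that some member survives random deletion of a fixed fraction of the features, except with probability $\epsilon$. We construct a single rule that has error at most $8\epsilon$ when an adversary overwrites a random $(\log n)^{-1-o(1)}$ fraction of the features. The data distribution, the models and the overlaps among their feature sets are arbitrary. The exponent $1$ is optimal, even for disjoint feature sets. The proof combines the Park–Pham threshold theorem with a hypercontractive inequality. We also show that the logarithm disappears when the surviving features determine the whole example. The guarantees are information-theoretic, and the rule need not be efficient.

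## 1. Motivation

Picture a car that steers from many redundant sensors. When a camera goes dark, the car can switch to a model that does not use it. When the camera reports a lane marking that is not there, the models disagree, and the car does not know which of them has been misled. If there is enough redundancy to survive silent sensors, is there enough to survive lying ones?

O'Sullivan, Langford, Caruana and Blum (2000) introduced *robust learning* to exploit such redundancy. Their theory produces a set of hypotheses of which at least one survives the loss of some features. As their first footnote explains, what they wanted was a *single* robust rule. They argue that a majority vote should provide one when the feature sets are disjoint and errors are independent. They leave open how to obtain guarantees for overlapping feature sets, or for corruption that training did not anticipate.

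The usual argument for voting needs most voters to be untouched. If every model reads a constant fraction of the $n$ features, it certifies only a corruption rate of order $1/n$. Yet such an ensemble may survive the deletion of half of its features. How much of this gap can a better combining rule close?

We show that it can close all of the gap except essentially one logarithm, and that this logarithm cannot be avoided. The steps are:

1. Reduce the design of a single rule to a question about two dependent random sets.
2. Show that disjoint feature sets can fail at corruption rate $O(1/\log n)$.
3. Give a meta-algorithm, FeatureRepair, that tolerates rate $(\log n)^{-1-o(1)}$ for every deletion-robust ensemble.
4. Identify two situations in which a constant rate can be tolerated.

## 2. A Framework for Single Robust Rules

Labeled examples $(x,y)$ are drawn from a distribution $D$, with $x\in\Sigma^n$ for a finite alphabet $\Sigma$ and $n\ge2$. Write $\mu_p$ for the law of a random subset of $[n]$ that contains each element independently with probability $p$. A family of sets is *increasing* if it is closed under taking supersets.

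An *ensemble* $H$ is a nonempty collection of hypotheses. Each $h\in H$ has a *view* $A_h\subseteq[n]$ and depends only on the features in it. Adapting the terminology of O'Sullivan et al., we say that a set of features *destroys* $H$ if it meets every view. The destroying sets form an increasing family $U_H$. Define

$$
\mathrm{del}_p(H)=\mu_p(U_H),\qquad
\mathrm{err}(H)=\Pr_{(x,y)\sim D}\big[h(x)\ne y\text{ for some }h\in H\big].
$$

The first quantity is the chance that random deletion leaves no usable hypothesis. The second is the chance that the ensemble is not unanimously correct on a clean example. Let $V_H$ be the set of inputs on which all members agree, and let $c(x)$ be their common answer for $x\in V_H$.

Ensembles may be exponentially large. For instance, given any labeled set $V\subseteq\Sigma^n$, we may take one hypothesis for each feature set that determines the label on $V$. Then $U_H$ consists of the deletions that make two differently labeled members of $V$ identical.

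A **$\delta$-corruption** works as follows. A set $N\sim\mu_\delta$ is drawn independently of $(x,y)$. An adversary who sees $x$, $y$ and $N$ produces any $z$ that agrees with $x$ outside $N$. The rule sees only $z$. The adversary may leave features unchanged, so this model includes zeroing features, resampling them, and copying them from a second example, at any unknown rate up to $\delta$.

If $z$ can be explained both as $x$ corrupted on $N$ and as $x'$ corrupted on $N'$, then $x$ and $x'$ agree outside $N\cup N'$. We therefore call a family $\mathcal A$ *safe* for an increasing family $U$ if

$$
N\cup N'\notin U\qquad\text{for all }N,N'\in\mathcal A,
$$

including $N=N'$. We want a safe family that contains most corruption patterns. Let

$$
\alpha_\delta(U)=\max\Pr[N\cup N'\in U],
$$

where the maximum is over all couplings of $N\sim\mu_\delta$ and $N'\sim\mu_\delta$.

**Lemma 1** *Every increasing family $U$ has a safe family $\mathcal A$ with $\mu_\delta(\mathcal A)\ge1-\alpha_\delta(U)$.*

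**Proof:** Build a network with a left node and a right node for each subset of $[n]$. Join the source to each left node $N$ with capacity $\mu_\delta(N)$. Join each right node $N'$ to the sink with capacity $\mu_\delta(N')$. Join left $N$ to right $N'$ with infinite capacity whenever $N\cup N'\in U$.

Any flow extends to a coupling by pairing the unused masses arbitrarily, so the maximum flow is at most $\alpha_\delta(U)$. A minimum cut gives families $\mathcal C_1,\mathcal C_2$ with $\mu_\delta(\mathcal C_1)+\mu_\delta(\mathcal C_2)\le\alpha_\delta(U)$, such that $N\cup N'\in U$ implies $N\in\mathcal C_1$ or $N'\in\mathcal C_2$. Take $\mathcal A$ to be the complement of $\mathcal C_1\cup\mathcal C_2$. ∎

Independent $N$ and $N'$ would have a union no worse than deletion at rate $2\delta$. The difficulty is that $N'$ may be chosen to finish the damage that $N$ began.

## 3. A Special Case: Disjoint Feature Sets

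Disjoint views are the setting in which O'Sullivan et al. argue for a majority vote. Even here, robustness to deletion does not give robustness to a constant rate of unanticipated corruption. Our examples use the tribes pattern of Ben-Or and Linial (1985).

**Theorem 1** *Fix $p\in(0,1)$ and let $\lambda=\ln\frac1{1-p}$. For all large $n$, and in each of the following cases, there are a distribution on $\{0,1\}^n$ with a uniform binary label, an ensemble with disjoint views, and a $\delta$-corruption, such that $\mathrm{err}(H)=0$, $\mathrm{del}_p(H)\le1/n$, and $z$ is independent of $y$.*

*(a) $\delta=(1+o(1))\lambda/\log_2n$, and the adversary chooses which features to flip without looking at the example.*

*(b) $\delta=(1+o(1))\sqrt{\lambda/\ln n}$, and features are flipped independently given the example.*

**Proof:** Use $k=\lfloor n/w\rfloor$ disjoint blocks of size $w=\lfloor(\ln n-3\ln\ln n)/\lambda\rfloor$ as the views. Leftover features are zero and are never changed. For large $n$ we have $k(1-p)^w\ge\frac\lambda2(\ln n)^2\ge\ln n$. Hence

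$$
\mathrm{del}_p(H)=\big(1-(1-p)^w\big)^k\le1/n.
$$

(a) Given $y$, let the blocks be independent uniform strings of parity $y$. Each hypothesis returns the parity of its block. Put $\delta=(\ln2)/w$, so that $N$ meets a given block with probability $\tau\ge1/2$. Independently in each block that $N$ meets, the adversary flips one feature of $N$ with probability $1/(2\tau)$. The block parities are thus flipped by independent fair coins, independently of $(x,y)$. For either label, the corrupted blocks are independent uniform strings.

(b) Put $\delta=1/\sqrt w$, and let each hypothesis return the OR of its block. If $y=0$, all features are zero, and each block feature is flipped with probability $\delta$.

If $y=1$, draw each block independently as $w$ Bernoulli($\delta$) bits, replacing an all-zero outcome by a uniform string of weight one. Let $P_j$ be the probability of weight $j$ before this replacement. In each block of weight one, flip the single one with probability

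$$
\frac{P_0}{P_0+P_1}=\frac{1-\delta}{1-\delta+w\delta}\le\delta,
$$

and flip nothing else. For either label, the corrupted block features are independent Bernoulli($\delta$) bits. ∎

## 4. FeatureRepair

FeatureRepair (Table 1) looks for a way to make the ensemble unanimous by changing the input on a set from a safe family. It does not use the data distribution or the behavior of the adversary.

*Table 1.* The FeatureRepair algorithm.

```
FEATUREREPAIR(H, δ, z)
    Input: H: an ensemble
           δ: a bound on the corruption rate
           z: a possibly corrupted example
1   𝒜 ← the safe family for U_H from Lemma 1  (computed once)
2   find x' ∈ V_H and N' ∈ 𝒜 such that x' agrees with z outside N'

    Output: c(x'), or a default label if no such pair exists
```

The analysis consists of bounding $\alpha_\delta(U)$. We use the following theorem of Park and Pham (2024).

> There is an absolute constant $K\ge1$ with this property. Let $F$ be an increasing family on a finite set, neither empty nor the whole power set, whose minimal members have size at most $\ell$, where $\ell\ge2$. Suppose that $\sum_{S\in\mathcal G}q^{|S|}>1/2$ whenever every member of $F$ contains a member of $\mathcal G$. Then $\mu_a(F)\ge1/2$ for $Kq\log_2\ell\le a\le1$.

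We need a version for measures of small total mass.

**Lemma 2** *Let $F$ be an increasing family on $[n]$, and let $\nu$ be a nonnegative measure on $F$ of total mass $\beta\le1$. Suppose that $\nu$ is $q$-spread, meaning that $\nu\{M:M\supseteq S\}\le q^{|S|}$ for every nonempty $S$. If $Kq\log_2n\le a\le1$, then $\mu_a(F)\ge\beta/4$.*

**Proof:** We may assume $\beta>0$ and $\emptyset\notin F$. Take $j=\lceil1/\beta\rceil\le2/\beta$ disjoint copies of $[n]$. Let $F^*$ consist of the sets whose intersection with some copy belongs to $F$. Its minimal members have size at most $n$.

The sum of the $j$ copies of $\nu$ is a $q$-spread measure on $F^*$ of mass at least one. Thus, if every member of $F^*$ contains a member of $\mathcal G$, then $\sum_{S\in\mathcal G}q^{|S|}\ge1$. (This is immediate when $\emptyset\in\mathcal G$.) The Park–Pham theorem gives $1/2\le\mu_a(F^*)\le j\,\mu_a(F)$. ∎

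Under any coupling, $\Pr[S\subseteq N\cup N']\le(2\sqrt\delta)^{|S|}$, as one sees by summing over the ways to split $S$ between the two sets. Lemma 2 therefore already handles $\delta=(p/(2K\log_2n))^2$. This loses the square of a logarithm.

To avoid the square, we treat the two sets differently. We hide $N$ inside a much denser random set $W$, and spend the Park–Pham theorem only on $N'$. For this to work, $N'$ must remain spread after $W$ is revealed, with parameter close to $\delta$. The next inequality supplies that.

For $\delta\le a$, let $W\sim\mu_a$, and obtain $N\sim\mu_\delta$ by keeping each element of $W$ independently with probability $\eta=\delta/a$. Put $Tf(W)=\mathbb E[f(N)\mid W]$. Norms of $f$ are taken under $\mu_\delta$, and norms of $Tf$ under $\mu_a$.

**Lemma 3** *Let $0<a\le1/2$, $t\ge1$ and $r\ge2$. Put $s=1+1/t$ and $b=(3/a)^t$. If*

$$
0<\delta\le\frac{a^2}{4tbr},\tag{1}
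$$

*then $\|Tf\|_r\le\|f\|_s$ for every nonnegative $f$.*

**Proof:** First take a ground set with one element. By scaling and continuity, assume $f(0)=1$ and $f(1)=1+u$ with $u\ge-1$. Then $Tf(0)=1$ and $Tf(1)=1+\eta u$. Condition (1) implies $\delta\le1/2$, $\delta b\le1$ and $\eta\le1/b$.

*Case $u\ge b$.* For $\xi\ge0$ we have

$$
(1+\xi)^s\le1+3\max(\xi,\xi^s).
$$

Indeed, the left side is at most $(1+\xi)^2$ when $\xi\le1$, and at most $2+2\xi^s$ when $\xi\ge1$. Now $3\eta u\le\delta u^s$ because $u^{1/t}\ge3/a$. Also $3(\eta u)^s\le\delta u^s$ because $\eta^{1/t}\le a/3$. Hence

$$
\|Tf\|_r^s\le(1+\eta u)^s\le1+\delta u^s\le1+\delta\big((1+u)^s-1\big)=\|f\|_s^s.
$$

*Case $-1\le u\le b$.* Let $\bar f=1+\delta u\ge1/2$ and $g=f/\bar f$. Both $g$ and $Tg$ have mean one. The inequality $\xi\le e^{\xi-1}$ and Hoeffding's lemma give

$$
\ln\|Tg\|_r\le\frac1r\ln\mathbb E\,e^{r(Tg-1)}\le\frac{r\eta^2u^2}{8\bar f^{\,2}}.\tag{2}
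$$

The values of $g$ lie in $[0,2b]$. On $(0,2b]$, the second derivative of $\xi^s$ is at least $1/(2tb)$. Taylor expansion at one therefore gives

$$
\mathbb E\,g^s\ge1+\frac{\operatorname{Var}g}{4tb}\ge1+v,
\qquad v:=\frac{\delta u^2}{8tb\bar f^{\,2}}\le1.
$$

Thus $\ln\|g\|_s\ge v/4$. By (1), the right side of (2) is at most $v/4$. This proves the one-element case.

For larger ground sets we use the standard tensorization argument. Write $T=T_1T'$, where $T_1$ acts on the first coordinate and $T'$ on the others. Then

$$
\|T_1T'f\|_r
\le\Big\|\,\|T'f\|_{L^s(N_1)}\Big\|_{L^r(W_{>1})}
\le\Big\|\,\|T'f\|_{L^r(W_{>1})}\Big\|_{L^s(N_1)}
\le\|f\|_s.
$$

The three steps use the one-element case, Minkowski's inequality with $r\ge s$, and induction. ∎

Define

$$
\delta^*(n,p)=\max_{t\ge4}\ \Big(\frac p{12K}\Big)^{t+2}(\ln4n)^{-1-4/t}.
$$

For fixed $p$ and large $n$, the choice $t=\sqrt{\ln\ln n}$ gives

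$$
\delta^*(n,p)\ge\frac{\exp\big(-O_p(\sqrt{\ln\ln n})\big)}{\ln n}=(\log n)^{-1-o(1)}.
$$

**Theorem 2** *Let $p\in(0,1)$ and $0<\delta\le\delta^*(n,p)$. For every increasing family $U$ on $[n]$ and every coupling of $N,N'\sim\mu_\delta$,*

$$
\Pr[N\cup N'\in U]\le8\mu_p(U).
$$

**Proof:** Let $t$ attain the maximum defining $\delta^*$, and put

$$
L=\ln4n,\quad a=p/2,\quad s=1+1/t,\quad r=tL,\quad q=e\,\delta^{1/s-1/r}.
$$

*The parameters.* The right side of (1) equals $p^{t+2}/(16t^26^tL)$. Since $16t^26^t\le12^{t+2}$ for $t\ge4$, condition (1) holds.

We also have $\delta\le(p/(11KL))^{1+4/t}$. Moreover, $1/s-1/r\ge1-2/t$ and $(1+4/t)(1-2/t)\ge1$. Hence $q\le ep/(11KL)$. Since $\log_2n\le2L$, we obtain

$$
Kq\log_2n\le a.\tag{3}
$$

*Hiding $N$.* Let $G$ be the event $N\cup N'\in U$, and let $\alpha=\Pr[G]$. Put $W=N\cup R$, where $R\sim\mu_{(a-\delta)/(1-\delta)}$ is independent of $(N,N')$. The pair $(N,W)$ has the law in Lemma 3, and $W$ is independent of $N'$ given $N$. Define

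$$
\nu_W(M)=\Pr[G,\ N'=M\mid W],\qquad U_W=\{M:W\cup M\in U\}.
$$

Because $N\subseteq W$, the measure $\nu_W$ is supported on the increasing family $U_W$. Its mass $\beta_W$ is at most one and has expectation $\alpha$.

*$N'$ remains spread.* For nonempty $S$, let $f_S(N)=\Pr[G,\ S\subseteq N'\mid N]$. Conditional independence gives

$$
Tf_S(W)=\nu_W\{M:M\supseteq S\}.
$$

We have $0\le f_S\le1$ and $\mathbb Ef_S\le\min(\alpha,\delta^{|S|})$. By Lemma 3,

$$
\mathbb E(Tf_S)^r\le(\mathbb Ef_S^s)^{r/s}\le(\mathbb Ef_S)^{r/s}\le\alpha\,\delta^{|S|(r/s-1)}.
$$

Markov's inequality now gives $\Pr[Tf_S>q^{|S|}]\le\alpha e^{-r|S|}$. Summing over nonempty $S$ and using $ne^{-r}\le1/4$, we get

$$
\Pr[\nu_W\text{ is not }q\text{-spread}]\le\alpha\big((1+e^{-r})^n-1\big)\le\alpha/2.
$$

*Covering $N'$.* Whenever $\nu_W$ is $q$-spread, Lemma 2 and (3) give $\mu_a(U_W)\ge\beta_W/4$. The union of $W$ with an independent sample from $\mu_a$ has law $\mu_{2a-a^2}$, and $2a-a^2\le p$. Therefore

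$$
\mu_p(U)\ge\mathbb E\,\mu_a(U_W)\ge\tfrac14\big(\alpha-\alpha/2\big)=\alpha/8.\qquad∎
$$

Our main result follows.

**Theorem 3** *Let $H$ be any ensemble, let $p\in(0,1)$, and let $0<\delta\le\delta^*(n,p)$. For every data distribution and every $\delta$-corruption, the error of FeatureRepair is at most*

$$
\mathrm{err}(H)+8\,\mathrm{del}_p(H).
$$

**Proof:** By Lemma 1 and Theorem 2, $N\in\mathcal A$ except with probability $8\,\mathrm{del}_p(H)$. Every member of $H$ is correct on $x$ except with probability $\mathrm{err}(H)$. Suppose both events hold.

The search in line 2 succeeds, since $(x,N)$ is a candidate. If it returns $(x',N')$, then $x$ and $x'$ agree outside $N\cup N'$. By safety, the view of some $h\in H$ avoids this union. Thus $c(x')=h(x')=h(x)=y$. ∎

Together, Theorems 1(a) and 3 determine the exponent.

**Corollary 1** *Fix $p\in(0,1)$ and $0<\epsilon<1/16$. Consider all distributions and ensembles on $n$ features with $\mathrm{err}(H)=0$ and $\mathrm{del}_p(H)\le\epsilon$. The supremum of the rates $\delta$ at which each of them admits a rule with error at most $8\epsilon$ under every $\delta$-corruption is $(\log n)^{-1+o(1)}$.*

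No corrupted training examples are needed to obtain this guarantee.

**Corollary 2** *Let $\mathcal H$ be a finite class of ensembles, each with $\mathrm{del}_p(H)\le\epsilon$, and let $0<\delta\le\delta^*(n,p)$. With probability at least $1-\zeta$ over $m$ independent clean examples, the following holds. For every $H\in\mathcal H$ that is unanimously correct on the sample, FeatureRepair has error at most*

$$
8\epsilon+\frac{\ln|\mathcal H|+\ln(1/\zeta)}m
$$

*under every $\delta$-corruption.*

**Proof:** An ensemble is unanimously correct on the sample with probability at most $e^{-m\,\mathrm{err}(H)}$. Take a union bound over $\mathcal H$ and apply Theorem 3. ∎

The sample size thus depends on the description length of the ensemble, not on its number of members.

## 5. Results for Constant Corruption Rates

In Theorem 1(a), the surviving features reveal the label but leave much of the example unknown. If they reveal the whole example, the logarithm disappears. No algebraic structure is needed for this.

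**Theorem 4** *Let $V\subseteq\Sigma^n$, $\sigma=|\Sigma|$ and $p\in(0,1)$. Let $\epsilon<1$ be the probability, over $E\sim\mu_p$, that some two distinct members of $V$ agree outside $E$. Put $\kappa=p/(p+\sigma(1-p))$. If $0<\delta\le\kappa^2/4$, there is a rule that recovers each $x\in V$ from any $\delta$-corruption, except with probability $\epsilon/(1-\epsilon)$.*

**Proof:** Assume $|V|\ge2$, and write $d$ for Hamming distance. Consider the matrix indexed by $V$ with zero diagonal and off-diagonal entries $\kappa^{d(x,x')}$. By the Perron–Frobenius theorem, it has a positive unit eigenvector $\psi$, with eigenvalue $\Lambda>0$.

We bound $\Lambda$ by a random-cluster comparison in the manner of Fortuin and Kasteleyn (1972). Let $Z(E)$ be the sum of $\psi(x)\psi(x')$ over ordered pairs that agree outside $E$. Then

$$
\sum_E\mu_\kappa(E)Z(E)=\sum_{x,x'}\psi(x)\psi(x')\kappa^{d(x,x')}=1+\Lambda.
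$$

The number $Z(E)$ is the sum of the squared $\psi$-masses of the classes of examples that agree outside $E$. Adding one feature to $E$ merges these classes in groups of at most $\sigma$. By Cauchy–Schwarz, $Z(E\cup\{i\})\le\sigma Z(E)$.

Draw $E$ with probability proportional to $\mu_\kappa(E)Z(E)$. Given all other coordinates, $i$ belongs to $E$ with probability at most $\sigma\kappa/(\sigma\kappa+1-\kappa)=p$. By revealing coordinates one at a time, we can couple $E$ to lie inside a sample from $\mu_p$. Pairs with $x\ne x'$ contribute to $Z(E)$ only on the increasing event in the statement. Hence $\Lambda/(1+\Lambda)\le\epsilon$.

Given $z$, output an $x'\in V$ maximizing $\psi(x')\delta^{d(z,x')/2}$. Suppose $x'\ne x$ scores at least as well as $x$, and let $\Delta$ be the set on which they differ. Since $d(z,x')-d(z,x)\ge|\Delta|-2|N\cap\Delta|$, we have

$$
1\le\frac{\psi(x')}{\psi(x)}\,\delta^{|\Delta|/2-|N\cap\Delta|}.
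$$

The right side does not depend on the adversary's choices. Its expectation is at most $(\psi(x')/\psi(x))(2\sqrt\delta)^{|\Delta|}$. Summing over $x'\ne x$ and using $2\sqrt\delta\le\kappa$ bounds the error by $\Lambda\le\epsilon/(1-\epsilon)$. ∎

Constant rates are also possible when the corruption process is known and the ensemble survives heavier deletion. Under *$\rho$-resampling*, each feature is independently replaced, with probability $\rho$, by a fresh draw from its marginal distribution. This is the kind of corruption that FeatureBoost uses internally. Write $h_2$ for binary entropy in bits.

**Theorem 5** *Let the label be binary and $\mathrm{err}(H)=0$. Given $\rho\in(0,1)$, put $\delta_0=\delta^*(n,1/2)$ and $\gamma=(1-\rho)^2\delta_0/2$. If $\mathrm{del}_{1-\gamma}(H)\le\epsilon\le1/16$, then some rule has error at most $h_2(8\epsilon)/2$ under $\rho$-resampling.*

**Proof:** Let $Q$ be the channel that independently keeps each feature with probability $2\gamma$, marks the others as missing, and applies $\delta_0$-resampling to those kept. Given the kept set $A$, apply Theorem 3 with $p=1/2$ to the hypotheses whose views lie in $A$. If there are none, guess, and count their deletion failure probability as one. Averaged over $A$, this failure probability is $\mathrm{del}_{1-\gamma}(H)$. The label can therefore be predicted from $Q$'s output with error at most $8\epsilon$. By Fano's inequality, its conditional entropy is at most $h_2(8\epsilon)$.

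A channel is *less noisy* than another if its output always has at least as much mutual information with any variable jointly distributed with the input. This holds if its output $\chi^2$-divergence is at least as large for every pair of input laws (Makur & Polyanskiy, 2018). The relation is preserved under products of channels (see Polyanskiy & Wu, 2017).

Fix a feature with marginal $\pi$, and restrict its alphabet to the support of $\pi$. For input laws $P,P'$, the $\chi^2$-divergence after $\rho$-resampling is

$$
(1-\rho)^2\sum_u\frac{(P(u)-P'(u))^2}{(1-\rho)P'(u)+\rho\pi(u)}
\ \ge\ 2\gamma\sum_u\frac{(P(u)-P'(u))^2}{(1-\delta_0)P'(u)+\delta_0\pi(u)}.
$$

The inequality holds because $\delta_0\le1/2$, so each denominator on the left is at most $1/\delta_0$ times the one on the right. The right side is at least the $\chi^2$-divergence after one coordinate of $Q$.

Thus $\rho$-resampling is less noisy than $Q$, and it leaves conditional entropy at most $h_2(8\epsilon)$. The Bayes error is at most half of this, since $\min(\xi,1-\xi)\le h_2(\xi)/2$. ∎

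For example, an ensemble that survives on a random $(\log n)^{-1-o(1)}$ fraction of its features yields a rule that withstands resampling of 99% of them.

## 6. Discussion

Theorem 3 measures the probability that *any* member errs on a clean example. This cannot be replaced by the largest error of an individual member. Let negative examples be all zero, and let positive examples have independent Bernoulli($n^{-1/2}$) features. Take the OR of every set of at least $n/3$ features. Each member has error at most $e^{-\sqrt n/3}$, and $\mathrm{del}_{1/2}(H)$ is exponentially small. Yet at $\delta=n^{-1/2}$, an adversary makes the two classes identical by setting the corrupted features of negative examples to one.

For an ensemble of polynomial size, surviving deletion at a fixed rate forces some view to have size $O(\log n)$, so tolerance of order $1/\log n$ is to be expected. Theorem 3 shows that nearly the same tolerance holds when all the views are long. This covers ensembles over the power set of the features, which O'Sullivan et al. describe as the ideal that FeatureBoost approximates.

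Theorem 2 concerns arbitrary increasing families, so it applies in other settings. If features fail in independently chosen, possibly overlapping clumps, Theorem 3 holds with clumps as the ground set. For a quantum code, let $U$ be the family of erasures that are not exactly correctable. The errors supported on members of a safe family satisfy the conditions of Knill and Laflamme (1997). Any quantum code therefore corrects arbitrary errors on a $\mu_\delta$-random set of locations, for $\delta\le\delta^*(n,p)$, except with probability $8\mu_p(U)$.

## 7. Related Work

Globerson and Roweis (2006) and Dekel, Shamir and Xiao (2010) train linear classifiers against feature deletion or corruption. Feige, Mansour and Schapire (2015) compute near-optimal policies against a given corrupting adversary. Our question comes before theirs: does redundancy guarantee that a good rule exists? Kou, Wang and Meka (2026) study erasures in the training examples rather than the test examples.

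The closest general conversions are randomized ablation (Levine & Feizi, 2020) and feature partition aggregation (Hammoudeh & Lowd, 2024). They are efficient and allow worst-case locations. Their certificates count the votes that corruption can touch, so the tolerated rate shrinks inversely with view size. The rate in Theorem 3 does not depend on view size. The safety condition is the usual unique-decoding condition, and it resembles the $Q^2$ condition of Hirt and Maurer (2000).

For binary linear codes, Hązła, Samorodnitsky and Sberlo (2021) derive recovery from random errors from performance under erasures. Hązła (2023) obtains list-decoding results. Theorem 4 belongs to this line of work. It gives unique recovery for nonlinear sets and adversarial values, under an exact erasure-recovery assumption. Information percolation (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020) bounds the information in noisy observations from above by an erasure process. Theorem 5 is a converse, with a nearly logarithmic loss, for labels that views determine exactly.

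Lemma 2 also follows from the fractional threshold theorem of Frankston, Kahn, Narayanan and Park (2021). Lemma 3 is a hypercontractive inequality in the tradition of Bonami (1970) and Ahlswede and Gács (1976), proved by their two-point and tensorization method. The new step is to use it to preserve spread under conditioning, which improves $\log^2n$ to $(\log n)^{1+o(1)}$. Li (2026) studies the opposite direction, covering a spread random set by a union of coupled product-distributed sets.

## 8. Future Work

Our upper and lower bounds differ by a factor of $\exp(O(\sqrt{\log\log n}))$. We do not know whether a rate of order exactly $1/\log n$ is always attainable.

FeatureRepair takes exponential time. A polynomial-time version for all succinctly described ensembles seems unlikely, since parity hypotheses already lead to the problem of decoding random linear codes. It would be useful to find model classes for which the search is tractable.

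The lower bounds use an adversary. For known, independent resampling, we leave open whether robustness to a fixed deletion rate implies robustness to a fixed corruption rate for every ensemble and distribution.

## 9. Summary

A unanimously correct ensemble that survives random deletion at a fixed rate can always be turned into a single rule that survives adversarial values at random, unknown locations. The corruption rate that can be guaranteed is $(\log n)^{-1+o(1)}$, and the error is at most eight times the deletion failure probability. The rate becomes a constant when the surviving features determine the entire example over a fixed alphabet.
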